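\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\cst}{\mathrm{cst}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\DB}{\mathrm{DB}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\IC}{\mathcal{IC}}
\newcommand{\BC}{\mathcal{BC}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\HIC}{\widetilde{H}_{\IC}}
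\newcommand{\HBC}{\widetilde{H}_{\BC}}
\newcommand{\nustar}{\boldsymbol{\nu}^*}
\newcommand{\disj}{\widetilde{\boldsymbol{\nu}}^*_{n,r_n}}
\newcommand{\slid}{\widetilde{\boldsymbol{\mu}}^*_{n,r_n}}

\begin{document}
\title{Asymptotic expansions for blocks estimators:\\
a short proof via pairs of exceedances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Kulik expanded the difference between the sliding and the disjoint
blocks estimators of a cluster index into contributions of \textit{internal}
and \textit{boundary} clusters. We give a short proof of their small blocks
theorem. Second differences turn any cluster functional into a sum over pairs
of exceedances. Both limits in the theorem then follow from one law of large
numbers for bounded variables at a fixed lag. They hold under a weaker
anticlustering condition, and they always cancel. We obtain the announced rate
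for the remainder, except for a logarithmic factor in a borderline range of
block sizes. In that range we show that the announced rate is false.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
Let $\bX=\{\bX_j,j\in\Zset\}$ be a stationary, regularly varying time series
in $\Rset^d$, and write $\bX_{a,b}=(\bX_a,\ldots,\bX_b)$. Its exceedances of a
high threshold $u_n$ arrive in clusters. A \textit{cluster functional} $H$
records a feature of a cluster, such as its length, and the \textit{cluster
index} $\nustar(H)$ is the limiting mean of this feature per exceedance. Put
$w_n=\pr(|\bX_0|>u_n)$, choose a block size $r_n$, and let
$m_n=\lfloor n/r_n\rfloor$. The index can be estimated from disjoint blocks,
\begin{align*}
\disj(H)=\frac{1}{nw_n}\sum_{j=1}^{m_n}H(u_n^{-1}\bX_{(j-1)r_n+1,jr_n})\;,
\end{align*}
or from sliding blocks,
\begin{align*}
\slid(H)=\frac{1}{nr_nw_n}\sum_{t=1}^{n-r_n+1}H(u_n^{-1}\bX_{t,t+r_n-1})\;.
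\end{align*}

We work in the Peak-over-Threshold (PoT) framework, where $r_nw_n\to0$. Limit
theory for the first estimator is due to \cite{DR}; see also
\cite[Chapter 10]{KS}. By \cite{DN}, sliding cannot increase the limiting
variance, and by \cite{CiK} the two variances coincide for regularly varying
series. For block maxima, in contrast, sliding does reduce the variance; see
\cite{BuS}.

Chen and Kulik \cite{CK} explained the coincidence by expanding the difference
of the estimators. Their main result, \cite[Theorem 4.1.1]{CK}, identifies two
terms of order $1/r_n$. One comes from clusters inside a block, the other from
clusters that cross a boundary between blocks. Their proof, the only one we
know of, rests on the convergence theory for unbounded cluster functionals in
\cite{CKb}, a parallel theory for two adjacent blocks, separate variance
calculations for the two terms, and a case analysis of the position of a
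window relative to the exceedance times.

\paragraph{The goal of the paper.}
We prove the expansion without these ingredients; see Theorem~\ref{thm:main}.
We import only the basic properties of the tail process and the covariance
inequality for bounded mixing variables. The argument also answers the question
in \cite[Remark 4.1]{CK}: the two limits cancel for every $H$.

\subsection{Tools for the expansion}
\paragraph{Pairs of exceedances.}
Take the difference of $H(\bx_{a,b})$ in each of the endpoints $a$ and $b$. The
result, $G(\bx_{a,b})$, is zero unless both endpoints are exceedances, and $H$
is the sum of $G$ over all subintervals. So both estimators are linear in the
same variables, and it suffices to compare weights.

\paragraph{Internal and boundary clusters.}
A pair at lag $k<r_n$ lies in $r_n-k$ sliding windows. On the same scale,
disjoint blocks give it weight $r_n$, or $0$ if a boundary separates it. The
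weights differ by
\begin{align*}
-k+r_n\ind{\text{a boundary separates the pair}}\;.
\end{align*}
The first summand produces the internal term and the second produces the
boundary term. They cancel because a proportion $k/r_n$ of the pairs is
separated. At a fixed lag all variables are bounded, and the large lags are
removed by a first moment bound.

\paragraph{Origin of the ideas.}
The two types of clusters and the form of the expansion belong to \cite{CK},
and the anticlustering condition to \cite{CKb}. Differencing a cluster
functional in one endpoint is a familiar device; see \cite{Yun,Seg}.
Differencing in both is M\"obius inversion \cite{Rota} on the set of intervals.
The weights $r_n-k$ are those that relate overlapping batch means to Bartlett's
estimator \cite{MS}. At a fixed lag we use the standard variance bound for the
sample extremogram \cite{DM}. The limits are identified by an instance of the
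time change formula \cite{BS,PS}, which we derive directly.

\subsection{Structure of the paper}
Section~\ref{sec:prel} lists the assumptions. Section~\ref{sec:clusters}
expresses the two clusters statistics through pairs of exceedances.
Section~\ref{sec:main} states the theorem and compares it with the version in
\cite{CK}. The proof occupies Sections~\ref{sec:proofs1} and~\ref{sec:proofs2}.
Section~\ref{sec:examples} contains two counterexamples, which the proof does
not use.

\subsection{What is missing?}
The statement printed in \cite{CK} cannot be proved word for word. It has a
misprinted sign. Its continuity assumption must be understood to cover finite
segments of the tail process. Finally, its remainder rate can fail by a
logarithmic factor when the blocks are almost the shortest that the mixing
assumption allows. These are our only amendments (Remark~\ref{rem:compare}),
and Section~\ref{sec:examples} shows that the last two are needed. We do not
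discuss the results of \cite{CK} on large blocks or piecewise stationary
series.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
From now on we write $u,w,r,m$ for $u_n,w_n,r_n,m_n$, and always assume that
\begin{align}\label{eq:R}
u\to\infty\;,\quad r\to\infty\;,\quad nw\to\infty\;,\quad
r/n\to0\;,\quad rw\to0\;.
\end{align}
We fix a norm $|\cdot|$ on $\Rset^d$ and put $\bx^*=\sup_j|\bx_j|$. A segment
$\bx_{a,b}$ is identified with the sequence obtained by padding it with zeros;
it is the zero sequence if $a>b$. The symbol $\cst$ denotes constants that do
not depend on $n$.

\subsection{Tail process}
By \cite{BS}, there is a process $\bY$, the tail process, such that the law of
$u^{-1}\bX_{a,b}$ given $|\bX_0|>u$ converges weakly to that of $\bY_{a,b}$ for
all fixed $a\le b$. Thus
\begin{align}\label{eq:tail}
w^{-1}\esp[F(u^{-1}\bX_{a,b})\ind{|\bX_0|>u}]\to\esp[F(\bY_{a,b})]
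\end{align}
if $F$ is bounded and almost surely continuous at $\bY_{a,b}$. Moreover,
$|\bY_0|$ is Pareto distributed on $(1,\infty)$ and independent of
$\bY/|\bY_0|$. In particular, $\pr(|\bY_j|=1)=0$ for all $j$.

\subsection{Classes of functions and cluster indices}
An exceedance of $\bx$ is a time $j$ with $|\bx_j|>1$. Our functionals act on
sequences with a finite number $\mathcal{E}(\bx)$ of exceedances, denoted by
$T_{\min}=T^{(1)}<\cdots<T^{(\mathcal{E}(\bx))}=T_{\max}$. The cluster length
is $\mathcal{L}(\bx)=T_{\max}-T_{\min}+1$, or $0$ if there is no exceedance.

\begin{hypothesis}\label{hyp:H}
For $\gamma\ge0$, the class $\mathcal{H}(\gamma)$ consists of the measurable,
shift-invariant, real functionals $H$ such that
\begin{itemize}
\item[{\rm(i)}] for all integers $a\le b$, the restriction of $H$ to
$(\Rset^d)^{b-a+1}$ is almost surely continuous at $\bY_{a,b}$;
\item[{\rm(ii)}] $H(\bx)=0$ if $\bx$ has no exceedance, and
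$H(\bx)=H(\bx_{T_{\min},T_{\max}})$ otherwise;
\item[{\rm(iii)}] $|H|\le C_H\mathcal{L}^\gamma$ for some constant $C_H$.
\end{itemize}
\end{hypothesis}

The limits in \cite{CK} are the cluster indices of the functionals
\begin{align}
\HIC(\bx)&=\sum_{q=1}^{\mathcal{E}(\bx)-1}(T^{(q+1)}-T^{(q)})
\{H(\bx_{-\infty,T^{(q)}})+H(\bx_{T^{(q+1)},\infty})-H(\bx)\}\;,
\label{eq:HIC}\\
\HBC(\bx)&=\sum_{i=1}^{\mathcal{L}(\bx)-1}
\{H(\bx)-H(\bx_{-\infty,i-1})-H(\bx_{i,\infty})\}\;.\label{eq:HBC}
\end{align}
As in that paper, a cluster index is computed with the first exceedance at time
zero:
\begin{align*}
\nustar(F)=\esp[F(\bY)\ind{T_{\min}(\bY)=0}]\;.
\end{align*}

\subsection{Anticlustering condition}
Let $p_i=\pr(|\bX_0|>u,|\bX_i|>u)$. For $\beta\ge1$, condition
$\mathcal{S}^{(\beta)}$ reads
\begin{align*}
\lim_{\ell\to\infty}\limsup_{n\to\infty}
\frac1w\sum_{i=\ell}^{2r}i^\beta p_i=0\;.
\end{align*}
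The condition of the same name in \cite{CK} implies ours, since it is imposed
for all multiples of $u$ and, by \cite[Remark 2.2]{CK}, for multiples of $r$.
As $p_i\le w$, it gives $\sum_{i=1}^{2r}i^\beta p_i=O(w)$. Hence
\begin{align}\label{eq:sums}
\sum_{a=1}^{r}\sum_{b=r+1}^{2r}p_{b-a}\le\sum_{i=1}^{2r}ip_i=O(w)\;,\qquad
\sum_{r/2\le i\le2r}p_i=O(wr^{-\beta})\;.
\end{align}
By \eqref{eq:tail} and stationarity,
$p_i/w\to\pr(|\bY_i|>1)=\pr(|\bY_{-i}|>1)$. Fatou's lemma yields
\begin{align}\label{eq:fatou}
\sum_{i\in\Zset}|i|^\beta\,\pr(|\bY_i|>1)<\infty\;,
\end{align}
so $\bY$ has finitely many exceedances almost surely.

\subsection{Dependence assumptions}
Let $\alpha_i$ be the supremum of $|\pr(A\cap B)-\pr(A)\pr(B)|$ over
$A\in\sigma(\bX_t,t\le0)$ and $B\in\sigma(\bX_t,t\ge i)$. We assume that, for
some $C>0$,
\begin{align}\label{eq:mixing}
\alpha_i=O(e^{-Ci})\;,\qquad e^{-Cr}=o(rw)\;.
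\end{align}
This is equivalent to \cite[(2.9)]{CK}. For bounded variables $W,W'$ measurable
with respect to these two $\sigma$-fields, Ibragimov's inequality \cite{Ibr}
states that $|\cov(W,W')|\le4\alpha_i\|W\|_\infty\|W'\|_\infty$.

\section{Internal and boundary clusters}\label{sec:clusters}
\subsection{The two statistics}
Let $I_j=\{(j-1)r+1,\ldots,jr\}$ and $A_j=\{\max_{t\in I_j}|\bX_t|>u\}$. We
call $I_j$ \textit{occupied} on $A_j$ and \textit{empty} otherwise. Put
\begin{align*}
\DB_j=rH(u^{-1}\bX_{(j-1)r+1,jr})\;,\qquad
\SB_j=\sum_{t\in I_j}H(u^{-1}\bX_{t,t+r-1})\;.
\end{align*}
The internal and boundary clusters statistics of \cite{CK} are
\begin{align*}
\IC(H)&=\sum_{j=2}^{m-1}(\SB_{j-1}+\SB_j-\DB_j)\ind{E_j}\;,\\
\BC(H)&=\sum_{j=2}^{m-1}
(\SB_{j-1}+\SB_j+\SB_{j+1}-\DB_j-\DB_{j+1})\ind{E_j'}\;,
\end{align*}
where $E_j=A_{j-1}^c\cap A_j\cap A_{j+1}^c$ and
$E_j'=A_{j-1}^c\cap A_j\cap A_{j+1}\cap A_{j+2}^c$.

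\subsection{Representation by pairs of exceedances}
Define a function $G$ of finite vectors (here the length matters, so we do not
pad with zeros) by
\begin{align*}
G(\bx_{a,b})=H(\bx_{a,b})-H(\bx_{a+1,b})-H(\bx_{a,b-1})+H(\bx_{a+1,b-1})\;,
\qquad a\le b\;.
\end{align*}

\begin{lemma}\label{lem:pairs}
Let $H\in\mathcal{H}(\gamma)$. Then
\begin{align}
H(\bx_{s,t})&=\sum_{s\le a\le b\le t}G(\bx_{a,b})\;,\label{eq:pairs}\\
|G(\bx_{a,b})|&\le4C_H(b-a+1)^\gamma\ind{|\bx_a|>1,|\bx_b|>1}\;.
\label{eq:Gbound}
\end{align}
\end{lemma}

Write $g_{a,k}=G(u^{-1}\bX_{a,a+k})$. For $1\le k<r$, we sum these variables
over the pairs that start in $I_j$, and over those that also end in $I_{j+1}$:
\begin{align*}
U_{j,k}=\sum_{a\in I_j}g_{a,k}\;,\qquad
V_{j,k}=\sum_{a=jr-k+1}^{jr}g_{a,k}\;.
\end{align*}
By \eqref{eq:Gbound}, $U_{j,k}=0$ outside $A_j$, and $V_{j,k}=0$ outside
$A_j\cap A_{j+1}$.

\begin{lemma}\label{lem:rep}
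We have $\IC(H)=\sum_{k=1}^{r-1}\IC^{(k)}$ and
$\BC(H)=\sum_{k=1}^{r-1}\BC^{(k)}$, where
\begin{align*}
\IC^{(k)}=-\sum_{j=2}^{m-1}kU_{j,k}\ind{E_j}\;,\qquad
\BC^{(k)}=\sum_{j=2}^{m-1}(rV_{j,k}-kU_{j,k}-kU_{j+1,k})\ind{E_j'}\;.
\end{align*}
\end{lemma}

The limits have a matching representation. Put $c_k=\esp[G(\bY_{0,k})]$.

\begin{lemma}\label{lem:limits}
Let $H\in\mathcal{H}(\gamma)$ and assume $\mathcal{S}^{(\gamma+1)}$. Then
$\sum_kk|c_k|<\infty$ and
\begin{align*}
\nustar(\HBC)=-\nustar(\HIC)=\sum_{k=1}^\infty kc_k\;.
\end{align*}
\end{lemma}

The three lemmas are proved in Section~\ref{sec:proofs1}.

\section{Asymptotic expansion}\label{sec:main}
Given $\beta$ and the constant $C$ from \eqref{eq:mixing}, let
\begin{align*}
\lambda_n=1+\log_+\big(r^\beta e^{-Cr}/w\big)\;.
\end{align*}
By \eqref{eq:mixing}, we always have $\lambda_n=O(\log r)$. Outside a
borderline range of block sizes, $\lambda_n=1$ for large $n$; see
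Remark~\ref{rem:compare}.

\begin{theorem}\label{thm:main}
Let $\bX$ be stationary and regularly varying, and let
$H\in\mathcal{H}(\gamma)$. Assume \eqref{eq:R}, \eqref{eq:mixing} and
$\mathcal{S}^{(\beta)}$ for some $\beta\ge\gamma+1$. Then
\begin{align}\label{eq:expansion}
\slid(H)-\disj(H)=\frac{\IC(H)}{nrw}+\frac{\BC(H)}{nrw}
+O_P\big(\lambda_nr^{\gamma-\beta-1}\big)\;.
\end{align}
Moreover, in $L^1$ and hence in probability,
\begin{align*}
\frac{\IC(H)}{nw}\to\nustar(\HIC)\qquad\text{and, if }\ \frac{r}{nw}\to0\;,
\qquad\frac{\BC(H)}{nw}\to\nustar(\HBC)\;.
\end{align*}
\end{theorem}
\begin{proof}
The limits follow from Proposition~\ref{prop:limits} and
Lemma~\ref{lem:limits}. The expansion is Proposition~\ref{prop:remainder}.
\end{proof}

The two limits are opposite by Lemma~\ref{lem:limits}, and
$\lambda_nr^{\gamma-\beta}\to0$. This settles the question in
\cite[Remark 4.1]{CK}.

\begin{corollary}
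Under the assumptions of Theorem~\ref{thm:main}, if $r/(nw)\to0$, then
$r\{\slid(H)-\disj(H)\}\to0$ in probability.
\end{corollary}

\begin{remark}\label{rem:compare}
Theorem 4.1.1 of \cite{CK} is the case $\beta=2\gamma+3$. The statements
compare as follows.
\begin{itemize}
\item \textit{Remainder.} Ours is $O_P(\lambda_nr^{-(\gamma+4)})$, while
\cite{CK} announces $O_P(r/n+r^{-(\gamma+4)})$. We thus obtain the announced
rate, without the term $r/n$, whenever $r^\beta e^{-Cr}=O(w)$. Since
$nw\to\infty$, this covers all block sizes $r\ge c\log n$ with $c>1/C$. It also
covers all admissible block sizes if $\alpha_i=O(e^{-C'i})$ for some $C'>C$:
apply the theorem with $C'$. In the remaining range the announced rate can
fail, and $\log r$ cannot be replaced by a smaller power of $\log r$; see
Section~\ref{sec:log}. (The last display in the proof of
\cite[Lemma 6.4.3]{CK} drops a factor $r$. With this factor restored, that
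argument gives $o_P(r^{-(\gamma+3)})$.)
\item \textit{Sign.} In \cite{CK} the left side of \eqref{eq:expansion} is
printed as disjoint minus sliding. The statistics $\IC$ and $\BC$ are defined
there as parts of sliding minus disjoint, and we follow
\cite[Section 6.4]{CK} in using that sign.
\item \textit{Continuity.} In \cite{CK}, $H$ is assumed continuous with respect
to the law of $\bY$, and the proofs apply this to segments of $\bY$ as well.
Assumption~\ref{hyp:H}(i) makes this explicit. Continuity at $\bY$ alone is not
enough; see Section~\ref{sec:cont}.
\end{itemize}
\end{remark}

\section{Proofs I - Representations}\label{sec:proofs1}
\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
The sum of $G(\bx_{a,b})$ over $b=a,\ldots,t$ telescopes to
$H(\bx_{a,t})-H(\bx_{a+1,t})$. Summing over $a=s,\ldots,t$ gives
\eqref{eq:pairs}. By Assumption~\ref{hyp:H}(ii), deleting an endpoint that is
not an exceedance leaves $H$ unchanged. So the four terms of $G$ cancel in
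pairs if $|\bx_a|\le1$ or $|\bx_b|\le1$. Each of them is at most
$C_H(b-a+1)^\gamma$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $j\le j'$ and suppose that $I_{j-1}$ and $I_{j'+1}$ are empty. We claim
that
\begin{align}\label{eq:run}
\sum_{i=j-1}^{j'}\SB_i-\sum_{i=j}^{j'}\DB_i
=\sum_{i=j}^{j'}\sum_{k=1}^{r-1}(rV_{i,k}-kU_{i,k})\;.
\end{align}
Expand the left side by \eqref{eq:pairs}. All windows lie in
$I_{j-1}\cup\cdots\cup I_{j'+1}$, so by \eqref{eq:Gbound} only the $g_{a,k}$
with $a\in I_j\cup\cdots\cup I_{j'}$ and $0\le k<r$ contribute. The windows
containing $a$ and $a+k$ start at $a+k-r+1,\ldots,a$, and all $r-k$ of them
occur in the first sum. In the second sum, $g_{a,k}$ has weight $0$ if $a$ is
one of the last $k$ points of its block, and weight $r$ otherwise. Subtracting
the weights proves \eqref{eq:run}. Now take $j'=j$ on $E_j$ and $j'=j+1$ on
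$E_j'$, and note that $V_{j',k}=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limits}]
Let $T_{\min}(\bx)=0$. For $T^{(q)}<i\le T^{(q+1)}$, the $i$th term of
\eqref{eq:HBC} is minus the $q$th bracket in \eqref{eq:HIC}. By
\eqref{eq:pairs}, this term also equals $\sum_{a<i\le b}G(\bx_{a,b})$. Hence
\begin{align}\label{eq:Htilde}
-\HIC(\bx)=\HBC(\bx)=\sum_{k\ge1}k\sum_{a\ge0}G(\bx_{a,a+k})\;.
\end{align}
Let $F$ be $G$ or $|G|$. For $a\ge0$ and $k,\ell\ge1$, stationarity gives
\begin{align*}
&\esp\big[F(u^{-1}\bX_{a,a+k})\ind{\bX^*_{-\ell,-1}\le u<|\bX_0|}\big]\\
&\qquad=\esp\big[F(u^{-1}\bX_{0,k})
\ind{\bX^*_{-a-\ell,-a-1}\le u<|\bX_{-a}|}\big]\;.
\end{align*}
Both integrands are bounded and vanish unless $|\bX_0|>u$. Divide by $w$, apply
\eqref{eq:tail}, and then let $\ell\to\infty$:
\begin{align*}
\esp[F(\bY_{a,a+k})\ind{T_{\min}(\bY)=0}]
=\esp[F(\bY_{0,k})\ind{T_{\min}(\bY)=-a}]\;.
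\end{align*}
The sum of the right side over $a\ge0$ is $\esp[F(\bY_{0,k})]$. By
\eqref{eq:Gbound} and \eqref{eq:fatou}, $\sum_kk\,\esp|G(\bY_{0,k})|<\infty$.
So the case $F=|G|$ allows us to integrate \eqref{eq:Htilde} term by term, and
the case $F=G$ gives the result.
\end{proof}

\section{Proofs II - Limit theorems and the remainder}\label{sec:proofs2}
The assumptions of Theorem~\ref{thm:main} are in force throughout this section.

\subsection{A law of large numbers at a fixed lag}
\begin{lemma}\label{lem:lln}
Fix $k\ge1$. If $D_n\subset\Zset$ are finite deterministic sets with
$|D_n|w\to\infty$, then $(|D_n|w)^{-1}\sum_{a\in D_n}g_{a,k}\to c_k$ in $L^2$.
\end{lemma}
\begin{proof}
The sequence $(g_{a,k})_a$ is stationary and
$|g_{a,k}|\le\cst\,\ind{|\bX_a|>u}$. By \eqref{eq:tail},
$\esp[g_{0,k}]/w\to c_k$. Bound $|\cov(g_{0,k},g_{i,k})|$ by $\cst\,(p_i+w^2)$
for $0\le i\le2r$, and by $\cst\,\alpha_{i-k}$ for $i>2r$. Then
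\begin{align*}
\sum_{i\ge0}|\cov(g_{0,k},g_{i,k})|=O(w+rw^2+e^{-2Cr})=O(w)\;,
\end{align*}
because $e^{-2Cr}=o(re^{-Cr}w)$ by \eqref{eq:mixing}. The normalized sum
therefore has variance $O(1/(|D_n|w))$.
\end{proof}

\subsection{Internal and boundary clusters statistics}
\begin{proposition}\label{prop:limits}
In $L^1$, $\IC(H)/(nw)\to-\sum_kkc_k$. If $r/(nw)\to0$, then also
$\BC(H)/(nw)\to\sum_kkc_k$.
\end{proposition}
\begin{proof}
(i) \textit{Large lags.} The sums $U_{j,k}$ and $V_{j,k}$ have $r$ and $k$
terms respectively. By \eqref{eq:Gbound}, uniformly in $1\le k<r$,
\begin{align*}
\esp|\IC^{(k)}|+\esp|\BC^{(k)}|\le\cst\,nk^{\gamma+1}p_k\;.
\end{align*}
In view of $\mathcal{S}^{(\gamma+1)}$ and $\sum_kk|c_k|<\infty$, it suffices to
show that $\IC^{(k)}/(nw)\to-kc_k$ and $\BC^{(k)}/(nw)\to kc_k$ in $L^1$ for
each fixed $k$.

(ii) \textit{Removing the indicators.} Fix $k$. We have
\begin{align*}
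\esp[|U_{j,k}|\ind{A_{j-1}\cup A_{j+1}}]=O(w)\;,\qquad
\esp[r|V_{j,k}|\ind{A_{j-1}\cup A_{j+2}}]=O(w)\;.
\end{align*}
The first estimate is a union bound over pairs of exceedances in adjacent
blocks, combined with the first part of \eqref{eq:sums}. In the second, a
nonzero term $g_{a,k}$ requires exceedances at $a$ and $a+k$. The distances
from $a$ to the points of $I_{j-1}$, and from $a+k$ to those of $I_{j+2}$, lie
in $[r-k,2r]$. So the second part of \eqref{eq:sums} applies.

Recall that $U_{j,k}=0$ outside $A_j$ and $V_{j,k}=0$ outside
$A_j\cap A_{j+1}$. The two estimates therefore show that, at a cost of $O(w)$
per block, we may drop $\ind{E_j}$ from $\IC^{(k)}$, and drop both $U$ terms
and then $\ind{E_j'}$ from $\BC^{(k)}$. That is,
\begin{align*}
\esp\Big|\IC^{(k)}+k\sum_{j=2}^{m-1}U_{j,k}\Big|
+\esp\Big|\BC^{(k)}-r\sum_{j=2}^{m-1}V_{j,k}\Big|=O(mw)=o(nw)\;.
\end{align*}

(iii) \textit{Conclusion.} Apply Lemma~\ref{lem:lln} to $\sum_jU_{j,k}$, where
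$|D_n|=(m-2)r\sim n$, and to $\sum_jV_{j,k}$, where $|D_n|=(m-2)k\sim kn/r$.
The requirement $|D_n|w\to\infty$ is $nw\to\infty$ in the first case and
$r/(nw)\to0$ in the second.
\end{proof}

\subsection{Remainder term}
The remainder comes from three consecutive occupied blocks. A union bound and
\eqref{eq:sums} give $\pr(A_1\cap A_3)=O(rwr^{-\beta})$, which already makes it
$O_P(r^{\gamma-\beta})$. The only purpose of the next lemma is to replace the
factor $r$ by $\lambda_n$.

\begin{lemma}\label{lem:three}
$\pr(A_1\cap A_2\cap A_3)=O(\lambda_nwr^{-\beta})$.
\end{lemma}
\begin{proof}
Let $n$ be large. Suppose first that $w\le r^{-\beta-2}$. Put
$s=\lceil\lambda_n/C\rceil\le r/2$, so that
$\alpha_{r+s}=O(e^{-Cr-\lambda_n})=O(wr^{-\beta})$. On $A_1\cap A_3$, choose an
exceedance in $I_1$ and one in $I_3$. Either both are among the $s$ points of
their block nearest to $I_2$, or one of them is not. A union bound for the
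first alternative and mixing for the second give
\begin{align*}
\pr(A_1\cap A_3)\le s\sum_{i=r}^{2r}p_i+2(r^2w^2+\alpha_{r+s})
=O(\lambda_nwr^{-\beta})\;.
\end{align*}

Suppose now that $w>r^{-\beta-2}$. Then $\alpha_{\lfloor r/2\rfloor}\le w^2/2$.
Hence $p_i\ge w^2/2$ for $i\ge r$, and \eqref{eq:sums} gives
$rw^2=O(wr^{-\beta})$. Split $I_2$ into two halves. If the first half contains
an exceedance, use mixing across the second half, and vice versa. Since
$\pr(A_1\cap A_2)=O(w)$ by \eqref{eq:sums}, we get
\[
\pr(A_1\cap A_2\cap A_3)
\le2\{rw\,\pr(A_1\cap A_2)+\alpha_{\lfloor r/2\rfloor}\}
=O(rw^2)=O(wr^{-\beta})\;.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:remainder}
Let $\RC=nrw\{\slid(H)-\disj(H)\}-\IC(H)-\BC(H)$. Then
$\RC/(nrw)=O_P(\lambda_nr^{\gamma-\beta-1})$.
\end{proposition}
\begin{proof}
Let $\Omega_n$ be the event that $I_1,I_2,I_{m-1},I_m,I_{m+1}$ are empty. Then
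$\pr(\Omega_n^c)\le5rw\to0$, and on $\Omega_n$
\begin{align*}
nrw\{\slid(H)-\disj(H)\}=\sum_{i=1}^m(\SB_i-\DB_i)\;.
\end{align*}
Group the occupied blocks of the sample into maximal runs $I_j,\ldots,I_{j'}$,
and assign to such a run the summands $i=j-1,\ldots,j'$. No summand is assigned
twice, and the unassigned ones vanish. Runs of one block make up $\IC(H)$, and
runs of two blocks make up $\BC(H)$. A run of $q\ge3$ blocks contains $q-2$
consecutive triples. It has $q+1\le4(q-2)$ summands, each at most
$2C_Hr^{\gamma+1}$ in absolute value. Thus
\begin{align*}
\esp[|\RC|\ind{\Omega_n}]\le8C_H\,mr^{\gamma+1}\pr(A_1\cap A_2\cap A_3)\;.
\end{align*}
Lemma~\ref{lem:three} and Markov's inequality finish the proof.
\end{proof}

\section{Proofs III - Counterexamples}\label{sec:examples}
The proof of Theorem~\ref{thm:main} is complete. This section justifies the
amendments described in Remark~\ref{rem:compare}. In both examples $d=1$,
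$\gamma=0$ and $\beta=3$.

\subsection{The logarithmic factor}\label{sec:log}
Fix $\delta\in(0,1)$ and let $H(\bx)=\ind{\bx^*>1}$. We construct a series that
satisfies the assumptions of \cite[Theorem 4.1.1]{CK}, but whose remainder has
exact order $r^{-4}(\log r)^{1-\delta}$ along a subsequence.

\paragraph{Construction.}
For $\rho\in\{2^5,2^6,\ldots\}$ put
\begin{align*}
s_\rho=\lceil3\log\rho+\delta\log\log\rho\rceil<\rho/2\;,\qquad
q_\rho=e^{-\rho-s_\rho}\asymp e^{-\rho}\rho^{-3}(\log\rho)^{-\delta}\;.
\end{align*}
Mark each pair $(\rho,t)$, $t\in\Zset$, independently with probability
$q_\rho$. A mark places the value $2e^\rho$ at the times $t$, $t+\rho$ and
$t+\rho+s_\rho$. Let $\xi_t$ be i.i.d., independent of the marks, with
$\pr(\xi_t>x)=1/x$ for $x\ge1$. Let $X_t$ be the maximum of $\xi_t$ and the
almost surely finitely many values placed at $t$. Take for $r=r_n$ the largest
$\rho$ with $e^{3\rho/2}\le n$, and put $u=e^r$.

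\paragraph{The assumptions.}
A value above $x$ is placed at time $0$ with probability at most
$3\sum_{2e^\rho>x}q_\rho=o(1/x)$. So the stationary series $X$ is regularly
varying, with the tail process of $\xi$, and $w\sim e^{-r}$. Thus \eqref{eq:R}
holds, $r/(nw)\to0$ and $e^{-r}=o(rw)$.

Deleting the marks with $t\le0$ and $t+\rho+s_\rho\ge i$ makes $(X_t)_{t\le0}$
and $(X_t)_{t\ge i}$ independent. As the integers $\rho+s_\rho$ are distinct,
such a mark exists with probability at most
\begin{align*}
\sum_\rho(\rho+s_\rho-i+1)_+\,q_\rho\le e^{-i}\sum_{h\ge0}(h+1)e^{-h}\;.
\end{align*}
Hence \eqref{eq:mixing} holds with $C=1$.

Fix $\epsilon,c>0$. For large $n$, an exceedance of $\epsilon u$ has as its
source a variable $\xi_t$ or a mark with $\rho\ge r$. Two exceedances come from
two independent sources or from one mark. Therefore
\begin{align*}
\sum_{1\le i\le cr}i^3\,\pr(X_0>\epsilon u,X_i>\epsilon u)
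\le O(r^4w^2)+3\sum_{\rho\ge r}(2\rho)^3q_\rho=o(w)\;.
\end{align*}
This gives the anticlustering conditions in the full form used in \cite{CK}.

\paragraph{The remainder.}
Consider the subsequence $n=r\lceil e^{3r/2}/r\rceil$, and write $s=s_r$,
$q=q_r$. Outside an event of probability $O(rw+ne^{-2r}+nrw^2)=o(1)$, the event
$\Omega_n$ occurs, no mark with $\rho>r$ affects the sample, and no two sources
produce exceedances in the sample within distance $2r$ of each other. Each run
of occupied blocks then has a single source.

A source $\xi_t$ contributes $0$ to $\sum_i(\SB_i-\DB_i)$. The exceedances of a
mark $(r,t)$ meet $2r+s$ windows. They occupy three blocks if $t$ is one of the
last $s$ points of its block, and two blocks otherwise. With $N_2$ and $N_3$
denoting the numbers of runs of two and of three blocks,
\begin{align*}
\IC(H)=0\;,\qquad\BC(H)=sN_2\;,\qquad\RC=-(r-s)N_3\;.
\end{align*}
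On the event considered, $N_2$ and $N_3$ coincide with binomial variables whose
means, $(m-5)(r-s)q$ and $(m-6)sq$, tend to infinity. Hence
\begin{align*}
\frac{\RC}{nrw}=-(1+o_P(1))\frac{sq}{rw}\;,\qquad
\frac{sq}{rw}\asymp\frac{(\log r)^{1-\delta}}{r^4}\;.
\end{align*}
Since $r/n$ is exponentially small in $r$, this is not $O_P(r/n+r^{-4})$. Also
$\BC(H)+\RC=o_P(nsq)$, so the conclusion is the same for either sign on the
left of \eqref{eq:expansion}.

\subsection{The continuity assumption}\label{sec:cont}
Let $X_t=\max(\xi_t,\xi_{t+1})$, where the $\xi_t$ are i.i.d.\ positive
integers with $\pr(\xi_0>x)\sim1/x$. Take $u=\lfloor n^{1/2}\rfloor$ and
$r=\lfloor n^{1/10}\rfloor$. The mixing and anticlustering conditions hold,
because $X$ is $1$-dependent and $r^4w\to0$. The tail process has two adjacent
entries equal to $Y_0$, all others being zero, and $\pr(T_{\min}(\bY)=0)=1/2$.

The functional $H(\bx)=\ind{\mathcal{E}(\bx)=1,\ \bx^*\in\mathbb{Q}}$ vanishes
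in a neighbourhood of $\bY$, so it is continuous there. Since $Y_0$ is almost
surely irrational, $\nustar(\HIC)=0$. On the scaled data, however, $H$ agrees
with $\ind{\mathcal{E}(\bx)=1}$, to which Theorem~\ref{thm:main} applies.
Consequently $\IC(H)/(nw)\to\frac12(1+1-0)=1\ne\nustar(\HIC)$.

\end{document}
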